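# Inverse Optimal Control for Linear Quadratic Problems with Poisson Jumps: How Many Jump Intensities Reveal the Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost functional that reproduces an expert's feedback gain at one jump intensity need not do so at another. This paper considers one fixed linear jump-diffusion with $n\ge2$ states and $m\le n$ inputs, and asks at how many intensities the expert must be observed before its cost weights are determined up to scale. For any prescribed distinct intensities, a generic cost, and a generic system with state- and control-dependent diffusion, the answer is
$$k^*=\left\lceil \frac{n(n+1)+m(m+1)-2}{2mn}\right\rceil .$$
No system needs fewer. Generically, every cost not proportional to the expert's gives a wrong gain at all but finitely many intensities, and identification from a small window of intensities of width $\delta$ has condition number of exact order $\delta^{1-k^*}$. If the jumps come from a single Poisson process and $m<n$, the laws of the expert's trajectories at $k^*$ unknown positive intensities generically determine the cost, without knowledge of the dynamics and without probing noise. Finally, when the noise does not depend on the control and the input weight is known, we determine for every system the number of intensities needed for transfer. It is an observability index and can be quadratic in $n$.

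## 1 Introduction

Defaults, equipment failures and other sudden events arrive at rates that change between calm and turbulent periods. In a jump-diffusion model, such a change alters the jump intensity and leaves the other coefficients fixed. A decision maker with a fixed objective then changes its feedback gain. Wu *et al.* [13] solved the corresponding infinite-horizon linear quadratic (LQ) problem through an algebraic Riccati equation. Inverse optimal control (IOC), which goes back to Kalman [8], starts from the gain and seeks the objective. One reason to learn an objective is to predict behavior after such a change.

Inverse reinforcement learning (IRL) [9] approaches this task through data. Du *et al.* [6] proposed two model-free IRL algorithms for LQ systems with Poisson jumps. Both use probing noise and seek an *equivalent* cost, that is, one with the expert's gain at the prevailing intensity. They also showed that equivalent costs need not be unique. Günther *et al.* [7] described the consistent costs by a matrix kernel for LQ games with state- and control-dependent Brownian noise. On a finite horizon, Cao *et al.* [5] obtained uniqueness conditions from the time variation of the gain, which is absent on an infinite horizon.

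Observing the expert in several environments is an established remedy for non-uniqueness. Cao *et al.* [4] proved that two sufficiently different environments identify the reward of an entropy-regularized Markov decision problem, and gave an LQ version. Rolland *et al.* [11] derived rank tests for identification and generalization in finite models. Ren and Kamgarpour [10] bounded the loss incurred when learned costs of a finite-horizon LQ Gaussian game are used with nearby dynamics. To our knowledge, it has not been asked whether the equivalent costs of [6] survive a change of intensity, or how many intensities identify the true cost.

In this paper, we study this multi-intensity inverse stochastic LQ (MISLQ) problem. Each gain supplies $mn$ linear equations for the weights. All the gains come from one plant in which only a scalar varies, so these equations could be highly dependent, and for some plants they are. The main contributions are as follows.

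1) For any $k$ prescribed distinct intensities and a generic system and cost, the costs equivalent at all $k$ intensities form a cone of dimension
$$\max\Big\{1,\ \tfrac{n(n+1)}2+\tfrac{m(m+1)}2-kmn\Big\}.$$
This holds for all $n\ge2$ and $m\le n$, even within the class of proportional jumps used in the simulation of [6]. The criteria in [7, 11] leave a rank to be checked case by case; here the generic rank is computed.

2) Generically, a cost not proportional to the expert's is equivalent at only finitely many intensities. We also find the exact order of ill-conditioning when the observed intensities are close together.

3) For a single Poisson process and $m<n$, passive observation at $k^*$ distinct positive intensities generically identifies the dynamics, the intensities and the cost, up to one sign and one scale factor. Keeping the plant fixed is essential: passive observation of any number of unrelated unknown plants excludes no cost.

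4) For every system with control-independent noise and known input weight, the number of intensities needed for transfer is an explicit observability index. We give its sharp upper bound.

Section 2 formulates the problem. Section 3 proves the generic results, and Section 4 applies them to passive observation. Section 5 treats control-independent noise. Section 6 gives an example, and Section 7 concludes.

*Notation*: Throughout, $n\ge2$ and $1\le m\le n$. We write $\mathbb S^r$ for the real symmetric $r\times r$ matrices, $d_r=r(r+1)/2$ for their dimension, and $P>0$ for positive definiteness. The dimension of a convex set is that of its affine hull. The divided difference of an analytic function $f$ is denoted by $f[\lambda_1,\dots,\lambda_j]$. It is continuous in the nodes and equals $f^{(j-1)}(\lambda)/(j-1)!$ when they all equal $\lambda$.

## 2 Preliminaries and Problem Formulation

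This section reduces equivalence of costs to a linear equation and specifies the meaning of "generic".

Fix a probability measure $\nu$ on a mark space $\mathcal E$. For $\lambda\ge0$, consider
$$dX(s)=[AX(s)+Bu(s)]ds+[CX(s)+Du(s)]dW(s)+\int_{\mathcal E}[E(e)X(s-)+F(e)u(s)]\,\widetilde\mu_\lambda(ds,de).\tag{1}$$
Here $W$ is a scalar Brownian motion, and $\widetilde\mu_\lambda$ is an independent compensated Poisson random measure with compensator $\lambda\nu(de)ds$. The state lies in $\mathbb R^n$, the input lies in $\mathbb R^m$, and $E,F$ are square integrable under $\nu$. We write $\theta=(A,B,C,D,E,F)$.

A *cost* is a pair $c=(N,R)$ with $N>0$ and $R>0$. It defines the functional
$$\mathbb E\int_0^\infty\big[X(s)^\top NX(s)+u(s)^\top Ru(s)\big]ds .$$

**Definition 2.1.** A matrix $K$ is a *stabilizer at $\lambda$* if the feedback $u(s)=KX(s-)$ gives $\mathbb E|X(s)|^2\to0$ from every initial state. The intensity $\lambda$ is *admissible* if it has a stabilizer.

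Put $A_K=A+BK$, $C_K=C+DK$, $E_K=E+FK$, and
$$\mathcal L_{\lambda,K}P=A_K^\top P+PA_K+C_K^\top PC_K+\lambda\int E_K^\top PE_K\,d\nu,$$
$$\mathcal B_{\lambda,K}P=B^\top P+D^\top PC_K+\lambda\int F^\top PE_K\,d\nu .$$

**Lemma 2.1** ([13, Theorems 4.1 and 5.4]; see also [6, Section 2]).

1) $K$ is a stabilizer at $\lambda$ if and only if $\mathcal L_{\lambda,K}P<0$ for some $P>0$. In that case $\mathcal L_{\lambda,K}$ is invertible, and $-\mathcal L_{\lambda,K}^{-1}$ preserves positive definiteness.

2) For each cost $c=(N,R)$ and admissible $\lambda$, exactly one pair $(P,K)$ with $P>0$ satisfies
$$\mathcal L_{\lambda,K}P+N+K^\top RK=0,\qquad RK+\mathcal B_{\lambda,K}P=0.\tag{2}$$
This $K$ is the optimal gain, denoted by $K_c(\lambda)$.

Eliminating $K$ from (2) gives the Riccati equation. By part 1), a stabilizer remains one at all smaller and all nearby intensities. The admissible intensities, if there are any, therefore form an interval $[0,\lambda^*)$.

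At a solution, the derivative of (2) in $(P,K)$ is
$$(\dot P,\dot K)\mapsto(\mathcal L_{\lambda,K}\dot P,\ \mathcal B_{\lambda,K}\dot P+Q\dot K),\qquad Q=R+D^\top PD+\lambda\int F^\top PF\,d\nu>0.\tag{3}$$
This map is invertible. By the implicit function theorem, the optimal gain is real analytic in $(\lambda,\theta,c)$.

Let $c_{\mathcal T}=(N_{\mathcal T},R_{\mathcal T})$ be the expert's cost and $K_{\mathcal T}(\lambda)$ its gain.

**Definition 2.2.** A cost $c$ is *equivalent at $\lambda$* if $K_c(\lambda)=K_{\mathcal T}(\lambda)$. For distinct admissible intensities $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$, let $\mathcal C(\boldsymbol\lambda)$ be the set of costs equivalent at every $\lambda_j$, and let $\mathcal N(\boldsymbol\lambda)=\{N:(N,R_{\mathcal T})\in\mathcal C(\boldsymbol\lambda)\}$.

**Problem (MISLQ):** Determine the dimensions of $\mathcal C(\boldsymbol\lambda)$ and $\mathcal N(\boldsymbol\lambda)$, and the least $k$ for which $\mathcal C(\boldsymbol\lambda)$ contains only multiples of $c_{\mathcal T}$.

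Define the linear map $\mathcal M(\lambda):\mathbb S^n\times\mathbb S^m\to\mathbb R^{m\times n}$ by
$$\mathcal M(\lambda)(N,R)=RK-\mathcal B_{\lambda,K}\mathcal L_{\lambda,K}^{-1}(N+K^\top RK),\qquad K=K_{\mathcal T}(\lambda).\tag{4}$$
For admissible nodes, which may now be repeated, set
$$\mathcal M_{\boldsymbol\lambda}=\big(\mathcal M[\lambda_1],\ \mathcal M[\lambda_1,\lambda_2],\ \dots,\ \mathcal M[\lambda_1,\dots,\lambda_k]\big).$$
The next lemma is the jump version of the kernel representation in [7].

**Lemma 2.2.** A cost $c$ is equivalent at $\lambda$ if and only if $\mathcal M(\lambda)c=0$. For distinct intensities,
$$\dim\mathcal C(\boldsymbol\lambda)=d_n+d_m-\operatorname{rank}\mathcal M_{\boldsymbol\lambda},\qquad \dim\mathcal N(\boldsymbol\lambda)=d_n-\operatorname{rank}\mathcal M_{\boldsymbol\lambda}(\cdot,0).$$

*Proof.* For $K=K_{\mathcal T}(\lambda)$, the first equation in (2) has a unique solution $P$, and $P>0$. The second equation then reads $\mathcal M(\lambda)c=0$. At distinct nodes, values and divided differences are related by an invertible linear map. The dimension formulas follow because $c_{\mathcal T}$ lies in the kernel and positive definiteness is an open condition. ∎

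**Definition 2.3.** A *model class* is a finite-dimensional linear space $\Theta$ of coefficient tuples that contains $(A,B,C,D,I,0)$ for all $A,B,C,D$. Let $\Omega(\bar\lambda)$ be the set of pairs $(\theta,c_{\mathcal T})$ with $\theta\in\Theta$ for which $\bar\lambda$ is admissible. A property is *generic* if it holds outside a relatively closed Lebesgue-null subset of $\Omega(\bar\lambda)$.

Examples are the proportional jumps $E=\epsilon I$, $F=0$; all constant $E,F$, which corresponds to a single Poisson process; and all $E,F$ on a finite mark space. We fix a model class and take $\bar\lambda$ to be the largest prescribed intensity. Exceptional sets may depend on the prescribed intensities.

**Lemma 2.3.** A matrix depending analytically on $(\theta,c_{\mathcal T})\in\Omega(\bar\lambda)$ generically attains its maximal rank.

*Proof.* The set $\Omega(\bar\lambda)$ is open by Lemma 2.1. Replacing $A$ by $A-tI$ with $t\ge0$ preserves admissibility. For large $t$, this path enters the convex set where $\mathcal L_{\bar\lambda,0}I<0$. Thus $\Omega(\bar\lambda)$ is connected, and a nonzero analytic minor vanishes only on a closed null set. ∎

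## 3 Generic Identifiability for Problem (MISLQ)

In this section, we show that $\mathcal M_{\boldsymbol\lambda}$ generically has the largest rank that its size and the relation $\mathcal M_{\boldsymbol\lambda}c_{\mathcal T}=0$ allow. We degenerate the system until each entry of $N$ appears in only one block of equations, and then treat $R$ by a dimension count.

The general techniques are borrowed. Specialization is standard in interpolation theory [1], assigning edges to vertices to certify a rank is familiar from rigidity theory [12], and incidence counts of this kind are used in phase retrieval [2].

### 3.1 Two Auxiliary Lemmas

Fix $\boldsymbol\lambda\in[0,\infty)^k$, with repetitions allowed, and put $h=km$. Let $\rho$ and $\rho_0$ be the maximal ranks of $\mathcal M_{\boldsymbol\lambda}$ and $\mathcal M_{\boldsymbol\lambda}(\cdot,0)$ on $\Omega(\bar\lambda)$. We rearrange a list of $k$ matrices of size $m\times n$ into $n$ blocks of size $m\times k$, where block $b$ collects their $b$th columns.

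Consider a linear map $\mathcal G=(\mathcal G_b)_{b\le n}:\mathbb S^n\to(\mathbb R^{m\times k})^n$. For $N_0\in\mathbb S^n$ and invertible $R_0\in\mathbb S^m$, define
$$\widehat{\mathcal G}(N,R)=\big(\mathcal G_bN-RR_0^{-1}\mathcal G_bN_0\big)_{b\le n}.\tag{5}$$
Call $\mathcal G$ *attainable* if $\operatorname{rank}\mathcal G\le\rho_0$ and $\operatorname{rank}\widehat{\mathcal G}\le\rho$ for all such $N_0,R_0$. Attainability is preserved by limits, by composition with a linear automorphism of $\mathbb S^n$, and by multiplying a block on the right by an invertible matrix.

Let $\xi(x)=(1,x,\dots,x^{k-1})$ be a row vector, and define
$$I_b=\{a\in\{1,\dots,n\}:\ 0\le b-a<h\ \text{ or }\ a-b\ge h\}.$$
Then $b\in I_b$, and for $a\ne b$ exactly one of $a\in I_b$ and $b\in I_a$ holds.

**Lemma 3.1.** For all $v_1,\dots,v_n\in\mathbb R^m$ and $\alpha_1,\dots,\alpha_n\in\mathbb R$, the following map is attainable:
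$$\mathcal G_bN=\sum_{a\in I_b}N_{ab}\,\phi_a,\qquad \phi_a=v_a\,\xi(\alpha_a)\in\mathbb R^{m\times k}.\tag{6}$$

*Proof.* *Step 1: a small state weight.* Take a system in $\Theta$ for which $K=0$ is a stabilizer at $\bar\lambda$, and put $G(\lambda)=-\mathcal B_{\lambda,0}\mathcal L_{\lambda,0}^{-1}$. Let $\mathcal G$ be the list of divided differences of $G$.

Give the expert the cost $(\tau N_0,R_0)$ with $N_0,R_0>0$. The implicit function theorem applies to (2) at $\tau=0$, $P=0$, $K=0$. Near each node it gives a solution, analytic in $(\tau,\lambda)$, with
$$P=-\tau\mathcal L_{\lambda,0}^{-1}N_0+O(\tau^2),\qquad K=-\tau R_0^{-1}G(\lambda)N_0+O(\tau^2).$$
For small $\tau>0$ we have $P>0$, so this is the optimal solution. By (4), the map $(N,R)\mapsto\mathcal M_{\boldsymbol\lambda}(N,R/\tau)$ converges to (5) as $\tau\downarrow0$. This proves both rank bounds for $N_0,R_0>0$. The minors of (5) are rational in $(N_0,R_0)$, so the bounds extend to all symmetric $N_0$ and invertible symmetric $R_0$. Hence $\mathcal G$ is attainable.

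*Step 2: a diagonal system.* Suppose all $\alpha_a>\bar\lambda$, and let $t>1$. Choose
$$A=-\operatorname{diag}(\alpha_a),\qquad C=\varepsilon\operatorname{diag}(t^{-3a}),\qquad E=I,\qquad F=0.$$
Let the $a$th rows of $B$ and $D$ be $t^{h-1/2-a}v_a^\top$ and $\varepsilon^{-1}t^{2a}v_a^\top$. Step 1 applies for small $\varepsilon>0$. As $\varepsilon\to0$, the $b$th column of $t^bG(\lambda)N$ converges, together with its derivatives in $\lambda$, to
$$\sum_a\frac{\omega_{ab}N_{ab}}{\alpha_a+\alpha_b-\lambda}\,v_a,\qquad \omega_{ab}=t^{h-1/2+b-a}+t^{2(a-b)}.$$

Put $\pi_j(s)=\prod_{i>j}(s-\lambda_i)$ for $0\le j\le k$. The divided difference of $\lambda\mapsto1/(s-\lambda)$ at $\lambda_1,\dots,\lambda_j$ is $\pi_j(s)/\pi_0(s)$. The polynomials $\pi_j(x+\alpha_b)$, $1\le j\le k$, have degrees $k-1,\dots,0$. Their row therefore equals $\xi(x)T_b$ for an invertible matrix $T_b$. Multiply block $b$ by $T_b^{-1}$, and absorb the symmetric factor $1/\pi_0(\alpha_a+\alpha_b)$ into $N_{ab}$. This shows that $N\mapsto(\sum_a\omega_{ab}N_{ab}\phi_a)_b$ is attainable.

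*Step 3: one block for each entry.* If $g=b-a>0$, then $\omega_{ab}\sim t^{h-1/2+g}$ as $t\to\infty$, while $\omega_{ba}=t^{h-1/2-g}+t^{2g}$. The ratio $\omega_{ba}/\omega_{ab}$ therefore tends to $0$ if $g<h$ and to $\infty$ if $g\ge h$. Divide $N_{ab}$ by $\max\{\omega_{ab},\omega_{ba}\}$ and let $t\to\infty$. The limit is (6). The relevant minors are polynomial in the $\alpha_a$, so the restriction $\alpha_a>\bar\lambda$ can be dropped. ∎

The second lemma handles the input weight. Put
$$e(p,s)=\sum_{l=1}^p\min\{s,l-1\}.$$
This counts the pairs $1\le b<l\le p$ with $l-b\le s$. For $r\le m$, the number $e(m+1,r)=mr-r(r-1)/2$ is also the dimension of the set of rank $r$ matrices in $\mathbb S^m$.

**Lemma 3.2.** Let $1\le\sigma\le m-1$, and suppose $\sigma\le m-2$ if $k\ge2$. There are $z_1,\dots,z_h,y_1,\dots,y_{h-1}\in\mathbb R^m$ with the following properties.

1) Each group $z_{(j-1)m+1},\dots,z_{jm}$, $1\le j\le k$, is a basis.

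2) The solutions $R\in\mathbb S^m$ of
$$z_l^\top Ry_b=0\qquad(1\le b<l\le h,\ \ l-b\le\sigma)\tag{7}$$
form a space of dimension $\max\{1,d_m-e(h,\sigma)\}$ that contains an invertible matrix.

*Proof.* If $k=1$, take $z_l$ and $y_l$ to be the $l$th coordinate vector. Then (7) sets $e(m,\sigma)$ distinct entries below the diagonal to zero, and $R=I$ is a solution.

Let $k\ge2$. We first reduce the number of equations to $e'=\min\{e(h,\sigma),d_m-1\}$. If $e(h,\sigma)\le d_m-1$, put $p=h$ and $q=0$. Otherwise, let $p$ be least with $e(p,\sigma)\ge d_m-1$, and put $q=e(p,\sigma)-e'<\sigma$. In both cases $p\ge m+2$, since $h\ge2m\ge m+2$ and $e(m+1,\sigma)\le e(m+1,m-2)=d_m-3$.

Set $y_b=0$ for $b\le h-p$, and renumber the last $p$ indices as $1,\dots,p$. This leaves $e(p,\sigma)$ equations, which we call the full system. If $q>0$, delete the $q$ equations containing $y_{p-q}$; this vector will be set to zero at the end. The remaining $e'$ equations form the reduced system.

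Fix $R$ of rank $r\ge1$. We claim that the solutions $(z,y)$ of the full system have codimension at least $e(p,\min\{r,\sigma\})$. Put $s_l=\min\{\sigma,l-1\}$. Let $i_l$ be the least $i\in\{0,\dots,s_l-1\}$ such that
$$Rz_l\in\operatorname{span}\{Rz_{l-1},\dots,Rz_{l-i}\},$$
and put $i_l=s_l$ if there is none. Partition the tuples $z$ according to the sequence $(i_l)$. On each part, two kinds of conditions hold.

- If $i_l<s_l$, then given the earlier vectors, $z_l$ lies in a subspace of codimension at least $r-i_l$.
- For fixed $z$, the $\sum_l i_l$ equations with $1\le l-b\le i_l$ are linearly independent in $y$. Indeed, for each such pair, $Rz_l$ is outside the span of $Rz_{b+1},\dots,Rz_{l-1}$.

Thus index $l$ contributes at least $\min\{r,s_l\}$ to the codimension, which proves the claim.

The deleted equations impose at most $\min\{r,q\}$ independent linear conditions on $y_{p-q}$, which is free in the reduced system. The solutions of the reduced system therefore have codimension at least
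$$\kappa_r=\begin{cases}e(p,\sigma)-q=e',& r\ge\sigma,\\ e(m+2,r)-r=e(m+1,r),& r<\sigma.\end{cases}$$

Now let $R$ range over the matrices of rank $r$. The set of solutions $(R,z,y)$ is semialgebraic, and its dimension exceeds that of the $(z,y)$-space by at most $e(m+1,r)-\kappa_r$. By the fiber dimension formula for semialgebraic maps [3], for almost every $(z,y)$ the solutions $R$ of rank $r$ form a set of dimension at most $e(m+1,r)-\kappa_r$.

For $1\le r<\sigma$ this bound is zero. The set is invariant under nonzero scaling, so it is empty. For $\sigma\le r<m$ the bound is less than $d_m-e'$, and for $r=m$ it equals $d_m-e'$. On the other hand, all solutions together form a linear space of dimension at least $d_m-e'\ge1$. Its dimension is therefore exactly $d_m-e'$, and it contains an invertible matrix.

Property 1) holds for almost every $z$. Setting $y_{p-q}=0$ when $q>0$ completes the construction. ∎

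### 3.2 The Exact Number of Intensities

We can now solve Problem (MISLQ).

**Theorem 3.1** (Identifiability). Fix a model class and $\boldsymbol\lambda\in[0,\infty)^k$. Generically,
$$\operatorname{rank}\mathcal M_{\boldsymbol\lambda}=\min\{kmn,\ d_n+d_m-1\},\qquad \operatorname{rank}\mathcal M_{\boldsymbol\lambda}(\cdot,0)=\min\{kmn,\ d_n\}.\tag{8}$$
If the intensities are distinct, then generically
$$\dim\mathcal C(\boldsymbol\lambda)=\max\{1,\ d_n+d_m-kmn\},\qquad \dim\mathcal N(\boldsymbol\lambda)=\max\{0,\ d_n-kmn\}.$$
Thus $k$ distinct intensities generically determine the cost up to scale if and only if
$$k\ge k^*=\left\lceil\frac{d_n+d_m-1}{mn}\right\rceil .$$
If $R_{\mathcal T}$ is known, the threshold is $\lceil(n+1)/(2m)\rceil$. Below these thresholds, identification fails for every system and cost.

*Proof.* The right sides of (8) are upper bounds for every system and cost, because $\mathcal M_{\boldsymbol\lambda}c_{\mathcal T}=0$. By Lemmas 2.2, 2.3 and 3.1, it suffices to reach them with maps of the forms (6) and (5).

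The matrices $v\xi(\alpha)$ span the $h$-dimensional space $\mathbb R^{m\times k}$. We can therefore choose them successively outside any proper subspace. Since independence is the nonvanishing of a polynomial, for almost all $(v_a,\alpha_a)_{a\le n}$ any $h$ or fewer of the $\phi_a$ are independent. We call this *general position*.

Put $\sigma=2h-1-n$. Counting gives
$$|I_b|=\begin{cases}\max\{b,\ h-\sigma\},& b\le h,\\ h+\max\{0,\ h-\sigma-b\},& b\ge h.\end{cases}\tag{9}$$
Thus all $|I_b|\ge h$ if $\sigma\le0$, and all $|I_b|\le h$ if $\sigma\ge0$. Different blocks of (6) use disjoint entries of $N$, so in general position
$$\operatorname{rank}\mathcal G=\sum_b\min\{|I_b|,h\}=\min\{d_n,hn\}.$$
This proves the second formula in (8). It also proves the first when $\sigma\le0$, since $\mathcal G$ is then onto.

Suppose $\sigma\ge1$. In general position $\mathcal G$ is injective, and $hn-d_n=n\sigma/2$. It remains to find parameters with
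$$\dim\ker\widehat{\mathcal G}\le\max\{1,\ d_m-n\sigma/2\}.\tag{10}$$

*Case 1: $k\ge2$ and $\sigma\ge m-1$.* Take $N_0=I$ and $R_0=I$. The kernel equations are
$$\sum_{a\in I_b}N_{ab}\phi_a=Rv_b\,\xi(\alpha_b).$$
For $b\le m$, (9) gives $|I_b\setminus\{b\}|\le h-m$. For almost all parameters, the $\phi_a$ with $a\in I_b\setminus\{b\}$ are therefore independent modulo the $m$-dimensional space $\mathbb R^m\xi(\alpha_b)$. Hence $Rv_b=N_{bb}v_b$ for $b\le m$.

We may also assume general position, and that $v_1,\dots,v_m$ form a basis with no two vectors orthogonal. A symmetric matrix with these eigenvectors is scalar. Since $\mathcal G$ is injective, $R$ determines $N$, and (10) holds.

*Case 2: $k=1$ or $\sigma\le m-2$.* If $k=1$, then $\sigma\le m-1$ because $n\ge m$. Thus Lemma 3.2 applies, $n\ge h$, and $e(h,\sigma)=\sigma h-\sigma(\sigma+1)/2=n\sigma/2$.

Take $z_l,y_b$ from that lemma and an invertible solution $R_0$ of (7). Let $z_l^*$ be the dual basis within each group, and set
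$$\psi_l=z_l^*\,\xi(\lceil l/m\rceil),\qquad \eta=\xi(1)+\dots+\xi(k).$$
Then $\psi_1,\dots,\psi_h$ is a basis of $\mathbb R^{m\times k}$, and
$$w\eta=\sum_{l=1}^h(z_l^\top w)\psi_l\qquad(w\in\mathbb R^m).\tag{11}$$

Choose $\phi_a=\psi_a$ for $a\le h$, and $\phi_a=\psi_{a-h+\sigma+1}$ for $h<a\le n$. For $b<h$, the family $(\phi_a)_{a\in I_b}$ consists of the $\psi_l$ with $l\le b$ or $l>b+\sigma$, each occurring once. Let $V_b$ be its span. By (11), $Ry_b\eta\in V_b$ for all $b<h$ if and only if $R$ solves (7). In particular, we can choose $N_0$ with $\mathcal G_bN_0=R_0y_b\eta$ for all $b<h$.

Consider the blocks $b<h$ of $\widehat{\mathcal G}(N,R)=0$ as a system for $R$ and for the entries of $N$ that occur in those blocks. They read $\mathcal G_bN=Ry_b\eta$. Their solution space is therefore isomorphic to that of (7), whose dimension is the right side of (10).

Keep $N_0,R_0$ fixed and perturb $(v_a,\alpha_a)$ slightly into general position. The dimension of this solution space cannot increase. By (9), each remaining block $b\ge h$ now contains exactly $h$ further entries of $N$ and determines them uniquely from $R$. This proves (10). ∎

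Since $d_n+d_m-1-mn=\big((n-m)^2+n+m-2\big)/2>0$, we always have $k^*\ge2$. The non-uniqueness observed in [6] thus occurs for every system with $n\ge2$ and $m\le n$.

### 3.3 Transfer and Stability

We next examine how a wrong cost behaves as the intensity varies. Call $c=(N,R)$ *normalized* if $\operatorname{tr}N+\operatorname{tr}R=\operatorname{tr}N_{\mathcal T}+\operatorname{tr}R_{\mathcal T}$. For an admissible $\lambda_0$ and small $\delta>0$, define
$$\gamma(\delta)=\inf_{\substack{c\ \text{normalized}\\ c\ne c_{\mathcal T}}}\ \max_{\lambda_0\le\lambda\le\lambda_0+\delta}\frac{\|K_c(\lambda)-K_{\mathcal T}(\lambda)\|}{\|c-c_{\mathcal T}\|}.$$
The condition number $1/\gamma(\delta)$ is the best constant that bounds the error in the cost by the error in the gains over this window.

**Theorem 3.2** (Transfer and stability). Fix a model class and $\lambda_0\ge0$. The following statements hold generically.

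1) Every cost that is not a multiple of $c_{\mathcal T}$ is equivalent at only finitely many admissible intensities.

2) There are $\gamma_1,\gamma_2>0$, depending on $\theta$, $c_{\mathcal T}$ and $\lambda_0$, such that
$$\gamma_1\delta^{k^*-1}\le\gamma(\delta)\le\gamma_2\delta^{k^*-1}$$
for all small $\delta$. The lower bound already holds when the maximum is taken over $k^*$ equally spaced intensities spanning the window.

*Proof.* Let $\mathcal M^{(j)}$ denote $\mathcal M_{\boldsymbol\lambda}$ with the node $\lambda_0$ repeated $j$ times. By Theorem 3.1, generically $\ker\mathcal M^{(k^*)}=\mathbb Rc_{\mathcal T}$. Assume this.

1) The intensities at which a fixed cost $c$ is equivalent form a semialgebraic set, by (2). If this set is infinite, it contains an interval. By analyticity, $\mathcal M(\lambda)c$ then vanishes on the whole admissible interval. Hence $c\in\ker\mathcal M^{(k^*)}$.

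2) There is a constant $L$ such that, for all normalized $c$ and all $\lambda$ near $\lambda_0$,
$$\|\mathcal M(\lambda)(c-c_{\mathcal T})\|=\|\mathcal M(\lambda)c\|\le L\|K_c(\lambda)-K_{\mathcal T}(\lambda)\|.\tag{12}$$
Indeed, normalized costs are bounded. The expression in (4) is smooth in $(\lambda,K)$ near $(\lambda_0,K_{\mathcal T}(\lambda_0))$, and it vanishes at $K=K_c(\lambda)$. This proves (12) when the two gains are close. Otherwise (12) follows from boundedness of its left side.

Take $k^*$ equally spaced nodes $\boldsymbol\lambda$ spanning the window. As $\delta\to0$, $\mathcal M_{\boldsymbol\lambda}$ converges to $\mathcal M^{(k^*)}$, which is injective on pairs of total trace zero. For small $\delta$ and suitable constants $L',L''$, it follows that
$$\|c-c_{\mathcal T}\|\le L'\|\mathcal M_{\boldsymbol\lambda}(c-c_{\mathcal T})\|\le L''\delta^{1-k^*}\max_j\|\mathcal M(\lambda_j)(c-c_{\mathcal T})\|.$$
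Together with (12), this gives the lower bound.

By the definition of $k^*$, the kernel of $\mathcal M^{(k^*-1)}$ has dimension at least two. It therefore contains some $\Delta\ne0$ of total trace zero, and $\mathcal M(\lambda)\Delta=O(|\lambda-\lambda_0|^{k^*-1})$. Differentiating (2) and using (3), we obtain
$$\frac{d}{d\tau}K_{c_{\mathcal T}+\tau\Delta}(\lambda)\Big|_{\tau=0}=-Q^{-1}\mathcal M(\lambda)\Delta .$$
Take $c=c_{\mathcal T}+\tau\Delta$ in the definition of $\gamma(\delta)$ and let $\tau\to0$. This gives the upper bound. ∎

In summary, $k^*$ intensities generically identify the cost. Additional observations inside a narrow window cannot improve the order of the condition number.

## 4 Passive Identification Algorithm for Problem (MISLQ)

This section removes the need to know or excite the system. A change of intensity makes the expert change its gain, and this change takes the place of probing noise.

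**Assumption 4.1.** The matrices $E,F$ are constant and $m<n$. For each $j\le k$, the learner knows the law of the expert's state and input processes at intensity $\lambda_j$, from every initial state. It does not know $\theta$, $c_{\mathcal T}$ or the $\lambda_j$.

We first show that a single such observation says nothing about the cost.

**Proposition 4.1.** Let $K$ be a stabilizer at $\lambda$, and let $(N,R)$ be any cost. There is a system with the same closed-loop coefficients $A_K,C_K,E_K$ for which $K$ is optimal for $(N,R)$ at $\lambda$.

*Proof.* Put $P=-\mathcal L_{\lambda,K}^{-1}(N+K^\top RK)>0$ and $B'=-P^{-1}K^\top R$. The system $(A_K-B'K,\,B',\,C_K,\,0,\,E_K,\,0)$ has the required closed loop and satisfies (2). ∎

The construction applies separately to any number of unrelated plants. The next algorithm uses the fact that all the observations share one plant. Write $K_j=K_{\mathcal T}(\lambda_j)$, and let $A_j,C_j,E_j$ be the corresponding closed-loop coefficients.

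> **Algorithm 1** Passive Identification Algorithm
>
> 1. **Closed-Loop Recovery:** From the $j$th law, obtain $K_j$, $\lambda_j$, $A_j$, $E_j$, and $C_j$ up to sign, using $u(0)=K_jx$ and (13) below.
> 2. **Sign Matching:** Fix a sign for $C_1$. Choose the sign of $C_2$ so that $C_1-C_2$ vanishes on $\ker(K_1-K_2)$.
> 3. **System Recovery:** Let $H$ be a right inverse of $K_1-K_2$. Set $B=(A_1-A_2)H$ and $A=A_1-BK_1$. Obtain $(C,D)$ and $(E,F)$ in the same way.
> 4. **Weight Recovery:** Solve the linear equations $\mathcal M(\lambda_j)(N,R)=0$, $1\le j\le k$, with $\operatorname{tr}R=1$.

**Theorem 4.1** (Passive identification). Let Assumption 4.1 hold, let $\Theta$ be a model class with constant $E,F$, and let $\lambda_1,\dots,\lambda_k$ be distinct and positive.

1) If $k\ge k^*$, the following holds generically. Suppose another system with constant jump coefficients, together with some intensities and some cost, produces the same laws. Then it has the same intensities, the same coefficients up to a common sign of $(C,D)$, and the same cost up to scale. Algorithm 1 returns $c_{\mathcal T}/\operatorname{tr}R_{\mathcal T}$.

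2) If $k<k^*$, the laws never determine the cost up to scale.

*Proof.* Part 2) follows from Theorem 3.1, since equal gains on the same system produce equal laws.

For part 1), we first show that generically $K_1-K_2$ has rank $m$, and $C_1$ and all $E_j$ are invertible. By Lemma 2.3, one example suffices. Take $A=-aI$ with $a$ large, $B=(I_m,0)^\top$, $C=E=I$, $D=F=0$, and identity weights. Then $K_j=-p_jB^\top$, where $p_j>0$ solves $p_j^2+(2a-1-\lambda_j)p_j=1$. Hence $p_1\ne p_2$, as required. We assume these properties and (8) from now on.

The initial input gives $K_j$. Let $f$ be smooth with compact support, or a polynomial of degree at most two. By Itô's formula,
$$\frac{d}{ds}\mathbb E_xf(X(s))\Big|_{s=0}=\nabla f(x)^\top A_jx+\tfrac12(C_jx)^\top\nabla^2f(x)\,C_jx+\lambda_j\big[f(x+E_jx)-f(x)-\nabla f(x)^\top E_jx\big].\tag{13}$$
Linear functions determine $A_j$. For $x\ne0$, functions vanishing near $x$ give $\lambda_jf(x+E_jx)$. Since $\lambda_j>0$ and $E_jx\ne0$, these determine $\lambda_j$ and $E_jx$. Quadratic functions then determine $C_jxx^\top C_j^\top$.

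A competing coefficient $C_j'$ therefore satisfies $C_j'x=\pm C_jx$ for every $x$. A real vector space is not the union of two proper subspaces, so $C_j'=\epsilon_jC_j$ with $\epsilon_j\in\{1,-1\}$. On the nonzero space $\ker(K_1-K_2)$ we have both $C_1=C_2$ and $C_1'=C_2'$. Since $C_1$ is invertible, $\epsilon_1=\epsilon_2$.

Step 3 of the algorithm now determines $\theta$ up to the sign of $(C,D)$. This sign does not affect (2) or (4). Lemma 2.2 and (8) then determine the cost up to scale. ∎

## 5 Problem (MISLQ) with Control-Independent Noise

Genericity cannot be dropped from Theorem 3.1. This section treats every system with $D=0$ and $F=0$, when $R_{\mathcal T}$ is known. Put $\Pi P=\int E^\top PE\,d\nu$, and define
$$\mathcal V_1=\{P\in\mathbb S^n:PB=0\},\qquad \mathcal V_{i+1}=\{P\in\mathcal V_1:\Pi P\in\mathcal L_{0,0}\mathcal V_i\}.$$
These spaces decrease strictly until two consecutive ones agree, and are constant afterwards. Let $\kappa$ be the least $i$ with $\mathcal V_i=\mathcal V_{i+1}$. The proof below identifies the $\mathcal V_i$ with the usual sequence of unobservable subspaces, so $\kappa$ is an observability index.

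**Theorem 5.1** (Transfer index). Let $D=0$ and $F=0$. For every target cost and any $k$ distinct admissible intensities,
$$\dim\mathcal N(\boldsymbol\lambda)=\dim\mathcal V_k .$$
All costs $(N,R_{\mathcal T})$ with $N\in\mathcal N(\boldsymbol\lambda)$ remain equivalent at every admissible intensity if and only if $k\ge\kappa$.

*Proof.* On $\mathcal V_1$, the operator $\mathcal L_{\lambda,K}$ equals $\mathcal L_{0,0}+\lambda\Pi$ for every $K$. By (4),
$$\mathcal M(\lambda)(\Delta,0)=0\iff\Delta\in(\mathcal L_{0,0}+\lambda\Pi)\mathcal V_1 .$$
Fix a stabilizer $K$ at $\bar\lambda$, and put $T=-\mathcal L_{0,K}^{-1}\Pi$. Each operator $\mathcal L_{\lambda_j,K}=\mathcal L_{0,K}(I-\lambda_jT)$ is invertible. We can thus write $\Delta=\mathcal L_{0,K}\prod_j(I-\lambda_jT)P$ for a unique $P$. The $k$ conditions become
$$\prod_{i\ne j}(I-\lambda_iT)P\in\mathcal V_1\qquad(1\le j\le k).$$

The polynomials $\prod_{i\ne j}(1-\lambda_ix)$ are, up to constants, the reversed Lagrange polynomials. They form a basis of the polynomials of degree less than $k$. The conditions are therefore equivalent to $T^iP\in\mathcal V_1$ for $0\le i<k$. Since $\mathcal L_{0,K}=\mathcal L_{0,0}$ on $\mathcal V_1$, induction shows that this means $P\in\mathcal V_k$.

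Lemma 2.2 now gives the dimension. Adding any further intensity leaves $\mathcal N(\boldsymbol\lambda)$ unchanged exactly when $\dim\mathcal V_{k+1}=\dim\mathcal V_k$. ∎

**Corollary 5.1.** Let $D=0$, $F=0$ and $\operatorname{rank}B=m<n$.

1) If $C=0$ and $E=\epsilon I$ with $\epsilon\ne0$, then $\dim\mathcal N(\boldsymbol\lambda)=d_{n-r_k}$, where $r_k=\operatorname{rank}[B,AB,\dots,A^{k-1}B]$. For a controllable pair $(A,B)$, the number of intensities needed to identify $N_{\mathcal T}$ is thus its controllability index.

2) Always $\kappa\le d_{n-m}+1$. For some system with $n^2$ jump marks, exactly $d_{n-m}+1$ intensities are needed, both for transfer and to identify $N_{\mathcal T}$.

*Proof.* 1) Here $T=-\epsilon^2\mathcal L_{0,K}^{-1}$. With $P'=T^{k-1}P$, the conditions above read $(\mathcal L_{0,K}^iP')B=0$ for $0\le i<k$. We have
$$\mathcal L_{0,K}^iP'=\sum_{l=0}^i\binom il(A_K^\top)^lP'A_K^{i-l}.$$
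By induction, the conditions are equivalent to $P'A_K^iB=0$ for $0\le i<k$. Feedback does not change $r_k$, and the formula follows.

2) The bound holds because $p:=\dim\mathcal V_1=d_{n-m}$. For sharpness, choose a basis $P_1,\dots,P_p$ of $\mathcal V_1$ in which only $P_p$ has nonzero trace. Let $S$ be a linear map on $\mathbb S^n$ with $SP_i=P_{i+1}$ for $i<p$ and $SP_p=0$. We claim that
$$\Pi P=(\operatorname{tr}P)I+\varepsilon SP$$
comes from a jump law when $\varepsilon>0$ is small.

The operator $\Pi$ depends linearly on $\Sigma=\int\operatorname{vec}(E)\operatorname{vec}(E)^\top d\nu\in\mathbb S^{n^2}$, and $\Sigma=I$ gives $P\mapsto(\operatorname{tr}P)I$. This linear dependence is onto. Indeed, polarization on matrix units gives all the maps $P\mapsto P_{ac}(\mathbf e_b\mathbf e_d^\top+\mathbf e_d\mathbf e_b^\top)$, where the $\mathbf e_b$ are coordinate vectors. For small $\varepsilon$, the required $\Pi$ therefore comes from some $\Sigma>0$. Its spectral decomposition provides a law with $n^2$ marks.

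Take $A=-I/2$ and $C=0$. Then $\mathcal L_{0,0}P=-P$, and small intensities are admissible. Since $I\notin\mathcal V_1$, the recursion gives $\mathcal V_i=\operatorname{span}\{P_1,\dots,P_{p-i+1}\}$. Hence $\kappa=p+1$ and $\mathcal V_\kappa=\{0\}$. ∎

## 6 Numerical Example

This section gives an example that can be checked in exact arithmetic. Let
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad E=I,\quad N_{\mathcal T}=\begin{bmatrix}6&2\\2&4\end{bmatrix},\quad R_{\mathcal T}=1,$$
with $C$, $D$ and $F$ equal to zero. For $R=1$, $P=\begin{bmatrix}p&x\\x&y\end{bmatrix}$ and $K=-(x,y)$, equation (2) reads
$$\lambda p+N_{11}=x^2,\qquad p+\lambda x+N_{12}=xy,\qquad 2x+\lambda y+N_{22}=y^2 .$$
The expert has $(p,x,y)=(10,4,4)$ at $\lambda=1$ and $(p,x,y)=(46,12,7)$ at $\lambda=3$.

The state weights equivalent at $\lambda=1$ are
$$N(t)=\begin{bmatrix}4+t&t\\t&4\end{bmatrix},\qquad |t-2|<2\sqrt5 .$$
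They include $4I$. Equivalence at $\lambda=3$ also requires $N_{11}=3N_{12}$, which forces $t=2$ and recovers $N_{\mathcal T}$. By Corollary 5.1, each $N(t)$ with $t\ne2$ gives a wrong gain at every admissible intensity other than $1$. A passive learner also recovers $B$, from the identity $A_1-A_2=B\,(8,\ 3)$.

The differences between the cases grow with the dimension. For $n=10$ and $m=1$, a generic system needs $6$ intensities. A controllable system with proportional jumps and no Brownian noise needs $10$. The system of Corollary 5.1, part 2), needs $46$.

## 7 Conclusion

We have determined how much of an LQ cost is revealed by varying only the jump intensity. For generic systems and costs with $n\ge2$ and $m\le n$, each new intensity removes $mn$ dimensions of ambiguity until only the scale remains. For a single Poisson process and $m<n$, the same number of positive intensities generically suffices with unknown dynamics and no probing noise. With control-independent noise and a known input weight, the number needed for transfer is an observability index that can be quadratic in $n$. The identification theorems assume exact gains or exact laws. Theorem 3.2 controls errors in the gains for a known system, while finite-sample bounds for Algorithm 1 are not addressed here.
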